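# Sharp limits of kernel learning and the statistical value of non-stationarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Expressive Gaussian process kernels are usually justified by denseness theorems, which do not say what can be learned from $n$ observations. We determine, up to universal constants, the minimax posterior risk of learning a kernel from any family generated by mixing features. For every design and function class, the in-sample risk is the ordinary minimax risk plus the cost of sparse approximation by those features. The lower bound holds at every target and allows any number of hyperparameters. It covers local maxima of the marginal likelihood and of sparse variational bounds, and hierarchical priors with a heavy-tailed amplitude. For harmonizable kernels we obtain exact rates on spatially inhomogeneous Besov classes: coupling $q$ frequencies is worth a $q$-fold increase in the sample size of a linear smoother, until the minimax rate is reached. Kernels built from pairs of frequencies therefore gain nothing in rate over stationary kernels, while harmonizable mixture kernels attain the best possible rate for every $q$.

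## 1 INTRODUCTION

Spectral kernel learning replaces the choice of a Gaussian process (GP) covariance by the estimation of its spectrum. Wilson and Adams (2013) developed this approach for stationary kernels. Non-stationary versions were proposed by Samo and Roberts (2015), Remes et al. (2017) and Ton et al. (2018).

Shen, Heinonen and Kaski (2019) introduced the harmonizable mixture kernel (HMK), whose components couple several frequencies through a matrix. They showed that HMKs are dense among harmonizable kernels, trained them with variational Fourier features, and closed by suggesting a prior over the kernel itself.

Denseness leaves the statistical question open. Does a richer family give a more accurate posterior once its kernel has been learned, and how much non-stationarity is needed? Lower bounds for a fixed GP (Agapiou and Wang, 2024; Giordano et al., 2022) do not answer this. They rely on the posterior mean being linear in the data, and kernel learning destroys that linearity.

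| Kernel family | Best mean squared posterior error |
|---|---|
| Stationary | $n^{-2\alpha'/(2\alpha'+D)}$ |
| Frequency pairs (Ton et al., 2018) | $n^{-2\alpha'/(2\alpha'+D)}$ |
| At most $q$ coupled frequencies | $r_n(q)=\max\{n^{-2\alpha/(2\alpha+D)},(nq)^{-2\alpha'/(2\alpha'+D)}\}$ |
| Spectrum within $W\ge\log^3n$ of the diagonal | $r_n(W^D)$ |
| Unrestricted HMK | $n^{-2\alpha/(2\alpha+D)}$, the minimax rate |

*Table 1: Rates, exact up to constants, on the unit ball of $B^\alpha_{p,\infty}$ in dimension $D$, with $\alpha'=\alpha-D/p+D/2$. Theorem 3 gives the conditions.*

Our contributions are the following.

- We prove that a learned GP posterior can concentrate only around functions that are sparse in the features generating its kernel family (Theorem 1).
- We show that this is the only obstruction beyond the ordinary minimax risk (Theorem 2).
- We compute the exact trade-off between non-stationarity and accuracy in Table 1, and attain it with priors on HMKs (Theorem 3).

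## 2 MIXTURE KERNELS

This section defines the kernel families, places the spectral kernels among them, and describes the learning rules.

We observe $y_i=f_0(x_i)+w_i$ at arbitrary points $x_1,\dots,x_n\in[0,1]^D$, with $w\sim\mathcal N(0,I)$. Given a finite test measure $\rho$, possibly zero, put
$$|g|_n^2=\sum_{i=1}^n g(x_i)^2,\qquad \|g\|^2=|g|_n^2+n\int g^2\,d\rho .$$
Dividing by $n$ gives mean squared errors. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_k$ for the norm of the reproducing kernel Hilbert space (RKHS) $\mathcal H_k$.

### 2.1 Mixture kernel definition

**Definition 1.** A *dictionary* $\mathcal D$ is a set of real functions of finite norm, closed under scalar multiplication. A *mixture kernel over $\mathcal D$* has the form
$$k(x,x')=\int v_z(x)v_z(x')\,\nu(dz),\qquad v_z\in\mathcal D,$$
where $v_z(x)$ is jointly measurable, $\nu$ is $\sigma$-finite, $k(x,x)<\infty$ and $\int\|v_z\|^2d\nu<\infty$. The *ideal risk* of $f_0$ is
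$$R_{\mathcal D}(f_0)=\inf\Big\{M+\Big\|f_0-\sum_{j=1}^Mv_j\Big\|^2:\ M\ge0,\ v_j\in\mathcal D\Big\}.$$

This is the benchmark of Donoho and Johnstone (1994), for a general dictionary. A mixture kernel may have infinitely many components. We assume no bound on amplitudes, on frequencies or on the size of $\mathcal D$.

### 2.2 Spectral kernels as mixtures

Let $\mathcal D_q$ consist of the real parts of sums of at most $q$ terms $ce^{2\pi i\omega^\top x}$, with $c\in\mathbb C$ and $\omega\in\mathbb R^D$. A mixture kernel over $\mathcal D_q$ is said to have *order $q$*.

By Bochner's theorem, every continuous stationary kernel has order 1. The non-stationary features of Ton et al. (2018), such as $\cos2\pi\omega^\top x+\cos2\pi\xi^\top x$, give order 2 for any distribution of $(\omega,\xi)$.

A real HMK is the real part of a sum of components
$$a_p(x)a_p(x')\,\kappa_p(x-x')\,\phi_p(x)^\top\mathbf B_p\overline{\phi_p(x')}.$$
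Here $a_p$ is a Gaussian envelope, $\kappa_p$ is a stationary Gaussian kernel, $\phi_p$ lists $Q_p$ complex exponentials, and $\mathbf B_p\succeq0$. Diagonalizing $\mathbf B_p$ and applying Bochner's theorem to $\kappa_p$ shows that the features are Gaussian envelopes times elements of $\mathcal D_{Q_p}$. Zero input scaling gives flat envelopes, and the order is then $\max_pQ_p$.

### 2.3 Learning rules

As in van der Vaart and van Zanten (2011), we assess a posterior by its loss
$$\mathcal L=\int\|f-f_0\|^2\,\Pi(df\mid y),$$
which is the squared error of its mean plus its total variance. The risk is $\mathbb E_{f_0}\mathcal L$.

For sparse inference, take finitely many inducing variables that are jointly Gaussian with $f$, such as inducing points or variational Fourier features. Let $k_0$ be the covariance of the conditional mean of $f$ given these variables. For exact inference put $k_0=k$. Write $K,K_0$ for the Gram matrices.

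The optimal variational posterior is the exact posterior for $k_0$ plus an independent $\mathcal{GP}(0,k-k_0)$. Up to a constant, the training objective for the kernel $ak$ is (Titsias, 2009)
$$F(a)=-\tfrac12y^\top(I+aK_0)^{-1}y-\tfrac12\log\det(I+aK_0)-\tfrac a2\operatorname{tr}(K-K_0).$$

**Definition 2.** A rule that selects a kernel and inducing variables from the data is *tuned* if its output satisfies $F'(1)\le0$. A hyperprior $\Pi$ on kernels is *$\beta$-doubling* if the law of $2k$ is at most $\beta\Pi$.

Every local maximum of the marginal likelihood or variational bound is tuned, provided the overall amplitude is free. The other hyperparameters may be chosen in any way. A hyperprior is doubling if it includes an independent overall amplitude with an inverse gamma, half-Cauchy or Pareto law.

## 3 LIMITS OF KERNEL LEARNING

This section gives the lower bound and its converse. Full proofs are in the supplementary materials.

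### 3.1 A lower bound at every target

**Theorem 1.** *Consider mixture kernels over any dictionary $\mathcal D$, and put $R=R_{\mathcal D}(f_0)$.*

*(a) Every tuned rule has $\mathcal L\ge(R-1)/3$ for every $y$.*

*(b) Every $\beta$-doubling hyperprior has $\mathcal L\ge(R-1)/4-\log\beta$ for every $y$.*

*(c) If $R\ge2$, every hyperprior has $\mathbb E_{f_0}\mathcal L\ge R^2/(700\|f_0\|^2)$.*

*Moreover, let $R\ge2$ and $\eta>0$. The posterior mass of $\{\|f-f_0\|^2\le\eta R\}$ is at most $5\sqrt\eta$ in (a), and at most $15\sqrt\eta+\beta e^{-R/4}$ in (b). In (c), the expected mass of $\{\|f-f_0\|^2\le\eta R^2/\|f_0\|^2\}$ is at most $33\sqrt\eta+e^{-R/2}$.*

*Proof sketch.* A small posterior variance forces the kernel to have small effective dimension. Learning the amplitude then forces the posterior mean to have small RKHS norm. Two rounds of sampling compress any such function to a few features. See Section 1 of the supplement. ∎

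The bounds on posterior mass show that the loss is typical of posterior draws, so they also exclude faster contraction rates.

### 3.2 The minimax risk of a kernel family

In this subsection $\rho=0$. For a nonempty class $\mathcal F$, let $\mathcal M(\mathcal F)$ be the minimax squared error over all estimators. Let $\mathcal M_{\mathcal D}(\mathcal F)$ be the infimum of $\sup_{f_0\in\mathcal F}\mathbb E_{f_0}\mathcal L$ over tuned rules and 2-doubling hyperpriors that use mixture kernels over $\mathcal D$.

**Theorem 2.** *For every design, dictionary and class,*
$$1+\mathcal M_{\mathcal D}(\mathcal F)\ \asymp\ 1+\mathcal M(\mathcal F)+\sup_{f_0\in\mathcal F}R_{\mathcal D}(f_0),$$
*with universal constants.*

*Proof.* See Section 2 of the supplement. ∎

Thus a kernel family is rate-optimal on $\mathcal F$ exactly when its ideal risk is uniformly $O(1+\mathcal M(\mathcal F))$. The upper bound in Theorem 2 uses a tuned rule. The next result is its Bayesian counterpart.

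**Proposition 1.** *Take finitely many kernels $k_j$ with $\operatorname{rank}K_j\le M_j$, and numbers $c_j$ with $\sum_je^{-c_j}\le1$. Put $\ell_j=M_j+c_j+1$. Draw $j$ with probability proportional to*
$$e^{-c_j-9\ell_j/2}\det(I+K_j)^{1/2},$$
*and use the kernel $ak_j$, where $a\ge1$ is independent of $j$ and $\mathbb P(a\le2)\ge1/2$. Then, for every $f_0$, every $i$ and every $g\in\mathcal H_{k_i}$,*
$$\mathbb E_{f_0}\int|f-f_0|_n^2\,\Pi(df\mid y)\le2|g-f_0|_n^2+2\|g\|_{k_i}^2+22\ell_i .$$

The density $a^{-2}$ on $[1,\infty)$ makes this hyperprior 2-doubling.

## 4 THE VALUE OF NON-STATIONARITY

This section applies the general theory to two measures of non-stationarity.

### 4.1 Order and width

The order limits how many frequencies a component couples, wherever they lie. The width limits how far apart correlated frequencies are, and assumes no decomposition into components. Fix a constant $b_0>0$.

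**Definition 3.** A real harmonizable kernel
$$k(x,x')=\int e^{2\pi i(\omega^\top x-\xi^\top x')}\,\mu(d\omega,d\xi)$$
has *width $W$* if $|\mu|$ has total mass at most $n^{b_0}$, and mass at most $1/n$ on $\{|\omega-\xi|_\infty>W\}$.

### 4.2 Exact rates

Let $\rho$ be Lebesgue measure. Let $\mathcal B$ be the unit ball of the periodic Besov space $B^\alpha_{p,\infty}$, with $1\le p\le2$ and $\alpha>D/p$. When $p<2$, its members can be much rougher in some places than in others. Define $\alpha'$ and $r_n(q)$ as in Table 1, and note that $\alpha'>D/2$.

Call a design *regular* if
$$\tfrac n2\int|t|^2\le\sum_i|t(x_i)|^2\le2n\int|t|^2 \tag{1}$$
for all trigonometric polynomials $t$ of degree at most $(n/\log^2n)^{1/D}$ in each variable. Equispaced grids are regular for large $n$. Independent uniform points are regular with probability tending to one (Cohen et al., 2013).

**Theorem 3.** *There are $c,C,n_0>0$, depending only on $\alpha,p,D,b_0$, such that the following hold for all $n\ge n_0$, $q\ge1$ and $W\ge0$.*

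*(a) For every design, every tuned rule and every hyperprior on kernels of order $q$ satisfies*
$$\sup_{f_0\in\mathcal B}\mathbb E_{f_0}\mathcal L/n\ge c\,r_n(q).$$

*(b) The same holds for kernels of width $W$, with $q=(W+\log^3n)^D$.*

*(c) For every regular design, some hyperprior on HMKs of order $q$ and width $q^{1/D}$ satisfies*
$$\sup_{f_0\in\mathcal B}\mathbb E_{f_0}\mathcal L/n\le C\,r_n(q).$$

*Proof sketch.* A bump of diameter $h$ needs about $h^{-D}$ sinusoids, hence about $h^{-D}/q$ features of order $q$. After windowing, a kernel of width $W$ is dominated by one of order about $(W+\log^3n)^D$, at a constant cost in effective dimension. For (c), we cut the Fourier series of each element of a net into blocks and give each block one HMK component. See Section 3 of the supplement. ∎

No doubling condition is needed here. The minimax rate is attainable exactly when
$$q\gtrsim n^{D(\alpha-\alpha')/(\alpha'(2\alpha+D))}.$$
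For $p<2$, the number of coupled frequencies must therefore grow polynomially with $n$. Adding more components of bounded order cannot replace this growth.

### 4.3 Connection to previous work

The rate $r_n(1)$ is the linear minimax rate of Donoho and Johnstone (1998). Agapiou and Wang (2024) showed that it limits every fixed Gaussian prior, and Giordano et al. (2022) proved an analogue for compositional functions. Castillo (2008) gave lower bounds at individual targets for fixed Gaussian priors. Ročková and Rousseau (2021) treated three specific hierarchical Gaussian priors. Our bounds apply to whole infinite-dimensional families of non-stationary kernels, after learning.

The proofs draw on several known ideas. The stationarity equation for the amplitude is due to MacKay (1992), and Wipf and Nagarajan (2007) related evidence maximization to sparse penalties. Bach (2017) bounded the number of random features by an effective dimension.

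Our compression step combines volume sampling (Deshpande et al., 2006; Belhadji et al., 2020), in the random-size form of Dereziński et al. (2020), with Maurey's argument (Pisier, 1981). The upper bounds adapt entropy and aggregation arguments (Yang and Barron, 1999; Leung and Barron, 2006). Determinant-corrected priors appear in Gao et al. (2020).

## 5 EXAMPLES

This section evaluates Theorem 1 on fixed targets.

### 5.1 Jumps and edges

Let $\rho$ be Lebesgue measure and $q\le n$. The integral kernel $\mathbf 1\{s>t\}$ on $[0,1]^2$ has singular values $2/((2j-1)\pi)$. Its squared $L^2$ distance from functions of rank $m$ is therefore at least $1/(\pi^2(m+1))$.

First let $D=1$ and $f_0(x)=\mathbf 1\{x>1/2\}$. Substitute $x=(1+s-t)/2$, whose density is at most 2 for uniform $(s,t)$. A sum of $M$ elements of $\mathcal D_q$ becomes a function of rank at most $2qM$. Hence
$$R_{\mathcal D_q}(f_0)\ge\min_M\Big\{M+\frac n{2\pi^2(2qM+1)}\Big\}\ge c\sqrt{n/q}.$$
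At any bounded order, a single jump forces error at least of order $n^{-1/2}$ on every tuned rule and every hyperprior with a fixed doubling constant.

Next let $D=2$ and $f_0(x)=\mathbf 1\{x_1>x_2\}$. Consider HMKs with $Q_p\le q$ and axis-aligned envelopes of arbitrary widths, the form used in the experiments of Shen et al. (2019). Every feature has rank at most $2q$, so again $R\ge c\sqrt{n/q}$. The bound with $q=1$ holds for all sums of products of univariate kernels, however flexible the factors are.

### 5.2 The role of the amplitude

The doubling condition cannot be dropped from Theorem 1(b). Take $\rho=0$ and $n=m+1$, and let $\mathcal D$ be the vectors with at most two nonzero entries. Put
$$v_j=\sqrt m\,e_0+e_j/\sqrt m,\qquad K=\sum_{j=1}^mv_jv_j^\top,\qquad f_0=Ke_0=(m^2,1,\dots,1).$$
Then $R\ge n/2$. With $H=K(I+K)^{-1}$, the bias of this fixed GP has norm $|He_0|\le1$, and eigenvalue interlacing gives $\operatorname{tr}H\le2$. Its risk is $|He_0|^2+\operatorname{tr}H^2+\operatorname{tr}H\le5$.

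## 6 CONCLUSION

Beyond the ordinary minimax risk, the accuracy of a learned mixture kernel is determined by sparse approximation in its features. For harmonizable kernels this gives the exact value of coupling frequencies, and shows that the coupling matrices of the HMK can improve the rate of learning.

The lower bounds concern the posterior distribution, including its variance, and make no claim about the posterior mean alone. The procedures attaining the upper bounds depend on the function class and are not computationally efficient. Whether gradient-based training of an HMK attains the same rates remains open.

# Supplementary materials

## 1 Proof of theorem 1

For a positive trace-class operator $T$, put $d(T)=\operatorname{tr}T(I+T)^{-1}$. This quantity is at most $\operatorname{tr}T$, and $d(cT)\le c\,d(T)$ for $c\ge1$. By the min-max principle it is monotone, and it does not increase under $T\mapsto CTC^*$ for a contraction $C$. It is also subadditive, because $(I+S+T)^{-1}$ is dominated by both $(I+S)^{-1}$ and $(I+T)^{-1}$.

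Write $d(k)$ for its value at the integral operator of $k$ on the $L^2$ space with norm $\|\cdot\|$.

### 1.1 Compression

**Lemma 1.** *If $k$ is a mixture kernel over $\mathcal D$ and $u\in\mathcal H_k$, then*
$$R_{\mathcal D}(f_0)\le\|u-f_0\|^2+d(k)+2\|u\|_k\sqrt{d(k)}+1.$$
*This holds with any $L^2$ norm in place of $\|\cdot\|$.*

*Proof.* Let $T=\int v_z\otimes v_z\,d\nu$, and let $e_j$ be the elementary symmetric functions of its eigenvalues. Let $G_j$ be the Gram determinant of $v_{z_1},\dots,v_{z_j}$, with $G_0=1$. The Cauchy–Binet formula gives $\int G_j\,d\nu^{\otimes j}=j!\,e_j$. Hence $G_j/(j!\det(I+T))$ is a probability density on finite tuples. The length $J$ of a tuple drawn from it has mean
$$\mathbb EJ=\frac{\sum_jje_j}{\det(I+T)}=d(k).$$

Let $P$ project onto the span of the tuple, and put $\tilde v_z=(I-P)v_z$ and $r=\int\|\tilde v_z\|^2d\nu$. Appending $z$ to the tuple multiplies its Gram determinant by $\|\tilde v_z\|^2$. Therefore
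$$\mathbb Er=\frac{\sum_j(j+1)e_{j+1}}{\det(I+T)}=d(k).$$

Write $u=\int c(z)v_z\,d\nu$ with $\int c^2d\nu=\|u\|_k^2$. Fix the tuple and put
$$a=\int|c(z)|\,\|\tilde v_z\|\,d\nu\le\|u\|_k\sqrt r.$$
If $a>0$, draw $M=\lceil a\rceil$ independent points $\zeta_l$ with density $|c(z)|\|\tilde v_z\|/a$, and set
$$g=Pu+\frac aM\sum_{l=1}^M\operatorname{sign}c(\zeta_l)\,\frac{\tilde v_{\zeta_l}}{\|\tilde v_{\zeta_l}\|}.$$
If $a=0$, set $M=0$ and $g=u$.

In both cases $g$ is a combination of at most $J+M$ features. It has mean $u$ and total variance at most $a$. Consequently
$$R_{\mathcal D}(f_0)\le J+M+\|u-f_0\|^2+a\le\|u-f_0\|^2+J+2\|u\|_k\sqrt r+1.$$
Average over the tuple and apply Jensen's inequality. ∎

Now consider the exact or variational posterior for one kernel $k$. Let $u$ be its mean and $V$ its total variance in the norm $\|\cdot\|$. Put
$$L=\|u-f_0\|^2+V,\qquad U=\|u\|_k^2 .$$

We claim that $d(k)\le V$. Let $\Phi$ be the inclusion of $\mathcal H_k$ in $L^2$, and let $\Phi_n$ be evaluation at the design. Since $\Phi_n^*\Phi_n\preceq\Phi^*\Phi$, the exact posterior satisfies
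$$V=\operatorname{tr}\Phi(I+\Phi_n^*\Phi_n)^{-1}\Phi^*\ge\operatorname{tr}\Phi(I+\Phi^*\Phi)^{-1}\Phi^*=d(k).$$
For the variational posterior, apply this to $k_0$ to get $V\ge d(k_0)+d(k-k_0)\ge d(k)$.

Lemma 1 now gives
$$R\le L+2\sqrt{UL}+1. \tag{2}$$
It remains to bound $U$ for each kind of learning rule.

### 1.2 Tuned rules

Put $\gamma=(I+K_0)^{-1}y$. Since $k_0\preceq k$, we have $U\le\|u\|_{k_0}^2=\gamma^\top K_0\gamma$. The condition $F'(1)\le0$ reads
$$\gamma^\top K_0\gamma\le\operatorname{tr}K_0(I+K_0)^{-1}+\operatorname{tr}(K-K_0).$$
The right side is the posterior variance summed over the design, so $U\le V\le L$. Inequality (2) gives $R\le3L+1$, which is (a).

### 1.3 Doubling hyperpriors

Put $H=K(I+K)^{-1}$, so that $\operatorname{tr}H\le V$. The marginal likelihood relative to $\mathcal N(0,I)$ is
$$m_K(y)=\det(I+K)^{-1/2}\exp(y^\top Hy/2).$$
In an eigenbasis of $K$ we have $U=\sum_l\lambda_ly_l^2/(1+\lambda_l)^2$, and
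$$\log\frac{m_{2K}}{m_K}=\frac12\sum_l\left[\frac{\lambda_ly_l^2}{(1+\lambda_l)(1+2\lambda_l)}-\log\Big(1+\frac{\lambda_l}{1+\lambda_l}\Big)\right]\ge\frac U4-\frac{\operatorname{tr}H}2 .$$
Doubling gives $\int m_{2K}\,d\Pi\le\beta\int m_K\,d\Pi$. Thus
$$\mathbb E\big[e^{U/4-L/2}\mid y\big]\le\beta. \tag{3}$$
Since $\mathcal L=\mathbb E[L\mid y]$, Jensen's inequality yields $\mathbb E[U\mid y]\le2\mathcal L+4\log\beta$. Also $R\le2L+U+1$ by (2). Averaging this proves (b).

### 1.4 Arbitrary hyperpriors

First let $y\sim\mathcal N(0,I)$. We have $y^\top Hy=|u|_n^2+U$ and $U=y^\top H(I-H)y$. The eigenvalues of $H(I-H)$ are at most $1/4$, so
$$\mathbb E_0e^{3U/4}=\det\big(I-\tfrac32H(I-H)\big)^{-1/2}\le e^{2\operatorname{tr}H}.$$
The posterior normalizing constant is at least $Z_0=\int\det(I+K)^{-1/2}d\Pi$. It follows that
$$\mathbb E_0\,\mathbb E\big[e^{U/4-|u|_n^2/2-2\operatorname{tr}H}\mid y\big]\le\frac1{Z_0}\int\det(I+K)^{-1/2}\,\mathbb E_0e^{3U/4-2\operatorname{tr}H}\,d\Pi\le1 .$$

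Put $A=\|f_0\|^2$. Let $\pi(y)$ be the posterior probability that $U>2|u|_n^2+8\operatorname{tr}H+8A$. Markov's inequality gives $\mathbb E_0\pi\le e^{-2A}$. The likelihood ratio of $f_0$ against zero has second moment at most $e^A$. By Cauchy–Schwarz, $\mathbb E_{f_0}\pi\le e^{-A/2}$.

Finally, $|u|_n^2\le2A+2\|u-f_0\|^2$. Under the joint law of the data and a posterior draw of $k$, therefore,
$$\mathbb P_{f_0}(U\le12A+8L)\ge1-e^{-A/2}. \tag{4}$$

Taking $M=0$ in Definition 1 shows that $R\le A$. Suppose $R\ge2$, the event in (4) holds, and $t=LA/R^2\le1$. Then $L\le R\sqrt t$ and $U\le20A$, so (2) gives $1/2\le(1+2\sqrt{20})\sqrt t$. Hence $L\ge R^2/(400A)$ throughout the event in (4). This proves (c), since $(1-e^{-1})/400>1/700$.

### 1.5 Posterior mass

Given $k$, we can write $\|f-f_0\|^2=\sum_l(\sigma_l\xi_l+b_l)^2$ with independent standard normal $\xi_l$. Using $e^{-x}\le(1+2x)^{-1/2}$ in the formula for its Laplace transform gives
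$$\mathbb Ee^{-t\|f-f_0\|^2}\le\prod_l\big(1+2t(\sigma_l^2+b_l^2)\big)^{-1/2}\le(1+2tL)^{-1/2}.$$
The choice $t=1/(2\delta L)$ shows that $\{\|f-f_0\|^2\le\delta L\}$ has conditional probability at most $\sqrt{e\delta}$.

Let $R\ge2$. In case (a), $L\ge R/6$. In case (b), inequality (3) gives $U\le2L+R$ outside posterior mass $\beta e^{-R/4}$, and (2) then forces $L\ge R/80$. In case (c), $L\ge R^2/(400A)$ outside probability $e^{-R/2}$. Taking $\delta=6\eta$, $80\eta$ and $400\eta$ proves the remaining claims. ∎

## 2 Proofs of theorem 2 and proposition 1

Here we identify functions with their values on the design, and write $\theta$ for $f_0$. If $P$ is an orthogonal projection of rank at most $M$, then
$$\mathbb Ee^{|Pw|^2/4}\le2^{M/2}\le e^M. \tag{5}$$

### 2.1 Theorem 2

The loss of a posterior is at least the squared error of its mean, so $\mathcal M_{\mathcal D}\ge\mathcal M$. Together with Theorem 1(a,b), this gives the lower bound.

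For the upper bound, assume that $R^*=\sup_{\mathcal F}R_{\mathcal D}$ is finite. Choose an estimator $\hat\theta$ with maximal risk at most $\mathcal M+1$. Put $\varepsilon^2=8(\mathcal M+1)$, and let $\{\theta_j\}$ be a maximal $\varepsilon$-separated subset of $\mathcal F$.

Fix $\theta\in\mathcal F$, and let $N(r)$ count the $\theta_j$ within distance $r$ of $\theta$. By Markov's inequality, rounding $\hat\theta$ identifies each of these points with probability at least $1/2$. Their Kullback–Leibler divergences from $\theta$ are at most $r^2/2$. Fano's inequality (Tsybakov, 2009) gives $N(r)\le4e^{r^2}$. Hence
$$\sum_je^{-2|\theta_j-\theta|^2}=\int_0^\infty2e^{-2t}N(\sqrt t)\,dt\le8. \tag{6}$$

For each $j$, choose $M_j$ features whose span, with projection $P_j$, satisfies
$$M_j+|(I-P_j)\theta_j|^2\le R^*+1.$$
Let $k_j$ be the sum of $v\otimes v$ over these features. Let $J$ index the point nearest to $\hat\theta$. Then $|\theta_J-\theta|\le2|\hat\theta-\theta|+\varepsilon$.

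Our rule uses exact inference with the kernel $ak_J$. As $a\to\infty$, we have $u\to P_Jy$, $U\to0$ and $\operatorname{tr}H\to\operatorname{rank}P_J$. Take the least positive integer $a$ for which $|u-P_Jy|\le1$ and $U\le\operatorname{tr}H$. The second condition says that the rule is tuned. Its loss satisfies
$$\mathcal L\le2+2|(I-P_J)\theta|^2+2|P_Jw|^2+M_J .$$

Put $Z=\log\sum_j\exp(|P_jw|^2/4-M_j-2|\theta_j-\theta|^2)$. By (5), (6) and Jensen's inequality, $\mathbb EZ\le\log8$. Moreover,
$$|P_Jw|^2\le4M_J+8|\theta_J-\theta|^2+4Z,\qquad|(I-P_J)\theta|\le|\theta_J-\theta|+\sqrt{R^*+1}.$$
Taking expectations gives $\mathbb E\mathcal L\le C(\mathcal M+R^*+1)$. ∎

### 2.2 Proposition 1

Let $\tau$ be the product of the weights $e^{-c_j}$ and the law of $a$. Its mass is at most one. The posterior of $(j,a)$ has density proportional to $e^{-\Psi/2}$ with respect to $\tau$, where
$$\Psi=y^\top(I+aK_j)^{-1}y+\log\frac{\det(I+aK_j)}{\det(I+K_j)}+9\ell_j .$$
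The first term equals $\min_g\{|y-g|^2+\|g\|_{ak_j}^2\}$, attained at the posterior mean $u$. The second lies in $[0,M_j\log a]$.

Relative entropy with respect to $\tau$ is nonnegative. Restricting the integral below to $j=i$ and $a\le2$, we obtain
$$\mathbb E[\Psi\mid y]\le-2\log\int e^{-\Psi/2}d\tau\le|y-g|^2+\|g\|_{k_i}^2+11\ell_i .$$

Let $P_j$ now project onto the span of $\theta$ and the range of $K_j$. Put $Z=\log\sum_j\exp(|P_jw|^2/4-\ell_j)$, so that $\mathbb EZ\le0$ by (5). Since $u-\theta$ lies in the range of $P_j$,
$$\Psi\ge|w|^2+\tfrac12|u-\theta|^2-2|P_jw|^2+9\ell_j\ge|w|^2+\tfrac12|u-\theta|^2+\ell_j-8Z .$$
The conditional posterior loss is at most $|u-\theta|^2+M_j$. Combine the last two displays, and use $\mathbb E(|y-g|^2-|w|^2)=|g-\theta|^2$. ∎

## 3 Proof of theorem 3

Fix a nonzero smooth function $\varphi$ supported in $(-1/2,1/2)^D$.

### 3.1 Lower bound for order $q$

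The first term of $r_n(q)$ limits every estimator. Divide the cube into cells of side $h=1/\lceil n^{1/(2\alpha+D)}\rceil$, and place a rescaled copy of $\pm ch^\alpha\varphi$ in each. For small $c$, all these functions lie in $\mathcal B$. At least half the cells contain at most $2nh^D$ design points, so changing the sign in one of them has bounded Kullback–Leibler divergence. Assouad's lemma (Tsybakov, 2009) gives a squared $L^2$ risk of at least $c'h^{2\alpha}$.

We may therefore assume that the second term of $r_n(q)$ is the larger. Put
$$h=(nq)^{-1/(2\alpha'+D)},\qquad S=nh^{2\alpha'}=h^{-D}/q=nr_n(q).$$
Then $S\ge n^{D/(2\alpha+D)}$. For small $c$ and any $x_0\in[3/8,5/8]^D$, the function
$$f_0(x)=ch^{\alpha-D/p}\varphi((x-x_0)/h)$$
belongs to $\mathcal B$, is supported in $[1/4,3/4]^D$, and has $n\int f_0^2\asymp S$. Averaging over $x_0$ provides a center with $|f_0|_n^2\le4^Dn\int f_0^2$. For this center, $A=\|f_0\|^2\asymp S$.

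Let $m=\lfloor1/(4h)\rfloor$. Given $t\in(-h/2,h/2)^D$, associate to a function $g$ the matrix
$$\big(g(x_0+t+h(i-j))\big)_{i,j\in\{1,\dots,m\}^D}.$$
The matrix of $f_0$ is $f_0(x_0+t)I$. The matrix of a sum $g$ of $M$ elements of $\mathcal D_q$ has rank at most $2qM$. Their squared Frobenius distance is thus at least $(m^D-2qM)f_0(x_0+t)^2$.

Each difference $i-j$ occurs at most $m^D$ times, and distinct differences give disjoint cells in $[0,1]^D$. Integrating over $t$ gives
$$\int(f_0-g)^2\ge\Big(1-\frac{2qM}{m^D}\Big)\int f_0^2 .$$
Consequently the ideal risk, even with the design term deleted from the norm, is at least
$$\min\Big\{\frac{m^D}{4q},\ \frac n2\int f_0^2\Big\}\ge cS. \tag{7}$$
By (2), every kernel of order $q$ satisfies
$$S\le C\Big(L+1+\sqrt{U(L+1)}\Big). \tag{8}$$

For tuned rules, $U\le L$. For any hyperprior, (4) gives $U\le CS+8L$ with probability at least $1/2$. In either case (8) forces $L+1\ge cS$. This proves (a) for large $n$.

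### 3.2 Lower bound for width $W$

The bounds on $U$, and the inequality $d(k)\le V$, did not use a dictionary. It therefore suffices to prove (8) for kernels of width $W$. We take $b=\lceil W+\log^3n\rceil$ and $q=b^D$, since rounding changes $r_n(q)$ only by a constant factor.

Choose a Gevrey cutoff $0\le\chi\le1$, supported in $(0,1)^D$ and equal to one on $[1/4,3/4]^D$, with $|\hat\chi(\omega)|\le Ce^{-c\sqrt{|\omega|}}$. The kernel $\chi(x)k(x,x')\chi(x')$ has the positive semidefinite Fourier matrix
$$\Gamma_{ll'}=\int\hat\chi(l-\omega)\overline{\hat\chi(l'-\xi)}\,\mu(d\omega,d\xi),\qquad l,l'\in\mathbb Z^D,$$
whose entries are absolutely summable. Multiplication by $\chi$ is a contraction into $L^2(n\,dx)$, so $d(n\Gamma)\le d(k)$.

If $|l-l'|_\infty>b$ and $|\omega-\xi|_\infty\le W$, then $|l-\omega|_\infty$ or $|l'-\xi|_\infty$ exceeds $\frac12\log^3n$. Definition 3 gives
$$\sum_{|l-l'|_\infty>b}|\Gamma_{ll'}|\le\frac Cn+Cn^{b_0}e^{-c\log^{3/2}n}\le\frac{C'}n. \tag{9}$$

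Tile $\mathbb Z^D$ by cubes of side $b$, and color them by the $2^D$ parities of their positions. Let $\Gamma^{\rm col}$ retain the entries whose two indices have the same color. Let $\Gamma^{\rm cube}$ retain those whose indices lie in the same cube. Cauchy–Schwarz gives $\Gamma\preceq2^D\Gamma^{\rm col}$.

Let $\Delta$ be the diagonal matrix of absolute row sums of $\Gamma^{\rm col}-\Gamma^{\rm cube}$. Then $-\Delta\preceq\Gamma^{\rm col}-\Gamma^{\rm cube}\preceq\Delta$. Distinct cubes of one color are more than $b$ apart, so (9) gives $\operatorname{tr}\Delta\le C/n$. The block diagonal matrix $\Gamma'=2^D(\Gamma^{\rm cube}+\Delta)$ therefore satisfies
$$\Gamma\preceq\Gamma'\preceq2^D(\Gamma^{\rm col}+2\Delta),\qquad d(n\Gamma')\le4^Dd(k)+C .$$
The last inequality holds because $\Gamma^{\rm col}$ is a direct sum of $2^D$ compressions of $\Gamma$.

Let $k'$ be the real part of the kernel with Fourier matrix $\Gamma'$. Diagonalizing each block shows that $k'$ has order $q$. By subadditivity, its effective dimension on $L^2(n\,dx)$ is at most $2d(n\Gamma')\le C(L+1)$. It dominates $\chi k\chi$, so $\|\chi u\|_{k'}^2\le U$.

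Apply Lemma 1 in $L^2(n\,dx)$ to $k'$, the function $\chi u$ and the target $f_0=\chi f_0$. Together with (7), this gives (8) and proves (b).

### 3.3 Upper bound

Let $P_N$ be Fourier truncation to $[-N,N]^D$. We use two standard consequences of the Besov embedding and entropy theorems (Edmunds and Triebel, 1996):

- $\|f-P_Nf\|_{L^2}\le CN^{-\alpha'}$ for all $f\in\mathcal B$.
- For $0<\varepsilon\le1$, the ball $\mathcal B$ contains an $\varepsilon$-net in $L^2$ of log-cardinality at most $C\varepsilon^{-D/\alpha}$.

Since $\alpha'>D/2$, the first fact also bounds the absolute sum of the Fourier coefficients uniformly on $\mathcal B$.

Put $r=r_n(q)$ and $N=\lceil r^{-1/(2\alpha')}\rceil$. We have $N^D\le Cn^{D/(2\alpha')}$, so (1) applies at degree $N$ for large $n$. Let $\{g_j\}$ be the image under $P_N$ of a $\sqrt r$-net of $\mathcal B$. Its log-cardinality is at most $Cr^{-D/(2\alpha)}\le Cnr$.

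We next bound the truncation error on the design. A polynomial $t$ of degree $2^lN$ splits into at most $2^{lD}$ orthogonal pieces, each a modulated polynomial of degree $N$. By (1) and Cauchy–Schwarz, $|t|_n^2\le2^{lD+1}n\int|t|^2$. Summing the dyadic pieces of $f_0-P_Nf_0$ gives
$$|f_0-P_Nf_0|_n\le C\sqrt n\sum_{l\ge1}2^{lD/2}(2^lN)^{-\alpha'}\le C\sqrt{nr}.$$
Every $f_0\in\mathcal B$ thus has an index $i$ with $\|f_0-g_i\|^2\le Cnr$.

Tile $\mathbb Z^D$ by cubes of side $\lfloor q^{1/D}\rfloor$. The number $m$ of cubes meeting $[-N,N]^D$ satisfies
$$m\le C(1+N^D/q)\le Cnr,$$
because $r^{1+D/(2\alpha')}\ge1/(nq)$. Let $g_{jl}$ be the part of the Fourier series of $g_j$ in the $l$th cube, and define
$$k_j(x,x')=\operatorname{Re}\sum_{l=1}^mg_{jl}(x)\overline{g_{jl}(x')}.$$
This is an HMK with flat envelopes and rank-one coupling matrices of size at most $q$. Its spectral measure has bounded total variation and is supported in $\{|\omega-\xi|_\infty\le q^{1/D}\}$. It has rank at most $2m$. Since $g_j=\sum_l\operatorname{Re}g_{jl}$, we also have $\|g_j\|_{k_j}^2\le m$.

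Apply Proposition 1 with $a=1$, $M_j=2m$ and $c_j$ equal to the log-cardinality of the net. The posterior risk in $|\cdot|_n^2$ is at most $Cnr$. Every posterior draw $f$ is a trigonometric polynomial of degree $N$, so (1) gives $\|f-g_i\|^2\le3|f-g_i|_n^2$. The triangle inequality yields $\mathbb E_{f_0}\mathcal L\le Cnr$, which is (c). ∎
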